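# Sufficient Training Time for Nonsmooth Convex Learning via Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced algorithms such as SVRG reach statistical accuracy in a few passes over the data, provided that the loss is smooth and well conditioned. We show that, counted in gradient evaluations, neither condition is needed. Consider an average of $n$ convex $L$-Lipschitz losses, with any convex regularizer, over a domain of Gaussian width $\omega$. We give an algorithm whose convergence error after $T\gtrsim n\ln^2 n$ subgradient evaluations is $\mathcal O(L\omega\ln^2T/T)$, which is optimal up to logarithms. The proof rests on a dimension-free stability property of randomly perturbed minimizers. We then derive generalization error bounds, in expectation and with high probability. They imply that for every convex body in $\mathbb R^d$, and every norm in which the loss is Lipschitz, $\tilde{\mathcal O}(n+d)$ evaluations attain the minimax generalization error of $n$ instances up to a logarithmic factor.

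## 1 Introduction

A model is often learned by Regularized Empirical Risk Minimization (R-ERM), using an iterative algorithm. Its generalization error then depends on both the amount of data and the amount of computation (Bottou and Bousquet 2008). Meng et al. (2016) studied this dependence through stability. They defined the *sufficient training time* as the time after which the optimization error no longer dominates, and compared it for GD, SGD and SVRG. Their comparison favors SVRG (Johnson and Zhang 2013). It assumes a smooth loss and a kernel-norm regularizer, and they left nonsmooth methods and the $L_1$ regularizer as future work. Recent stability analyses of SVRG also assume smoothness (Lei, Wang and Yuan 2026).

Two obstacles arise without these assumptions. First, variance reduction works because stored gradients remain accurate at nearby points, and subgradients do not. The general methods that remain are SGD, with rate $1/\sqrt T$, and cutting planes, with about $d$ passes over the data.

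Second, solving the empirical problem may not be enough. An exact minimizer can overfit until $n$ is of order $d$, even with $L_1$ regularization (Feldman 2016; see also Burla and Livni 2026). Mirror descent avoids this, but it guarantees only the online rate of the geometry (Srebro, Sridharan and Tewari 2011). That rate can be much worse than the statistical one.

We obtain the following results.

(1) Variance reduction is possible for nonsmooth losses. After $\mathcal O(\ln^2n)$ passes, our algorithm converges at rate $\tilde{\mathcal O}(L\omega/T)$, where $T$ counts subgradients of single instances. On the unit $L_1$ ball, accuracy $\epsilon$ costs $\tilde{\mathcal O}(n+L/\epsilon)$ evaluations. On the unit Euclidean ball, it costs $\tilde{\mathcal O}(n+L\sqrt d/\epsilon)$.

(2) Logarithmically many runs give generalization error $\tilde{\mathcal O}(\nu+L\omega/T)$. Here $\nu$ is the estimation error of a *linear* problem with the same gradient noise. A corresponding bound holds with high probability.

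(3) In every geometry, $\tilde{\mathcal O}(n+d)$ evaluations give, up to logarithms, the minimax error of $n$ instances under unlimited computation. Thus polylogarithmically many passes suffice when $n\ge d$. At smaller budgets, the minimax error is the sum of a data term and a computation term, up to logarithms.

Several ingredients have precedents.

- Keeping a lower model of each loss is the idea of MISO (Mairal 2015).
- Our query point is a Gaussian version of the Steiner point used in convex body chasing (Bubeck et al. 2020; Sellke 2020).
- For a single function on the $L_1$ ball, a $\tilde{\mathcal O}(1/T)$ rate is due to Martínez-Rubio et al. (2026). Applied to an empirical risk, it costs $\tilde{\mathcal O}(nL/\epsilon)$. Our result turns this product into a sum.
- The density formula we use comes from objective perturbation (Chaudhuri, Monteleoni and Sarwate 2011). Abernethy et al. (2019) used stability of the same type for small-loss regret bounds.
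- The outer loop is a known localization scheme (Allen-Zhu 2018; Feldman, Koren and Talwar 2020; Davis et al. 2021).

The main new step is Lemma 3.3, which gives stability without any bound on curvature.

## 2 Preliminaries

This section fixes the setting and describes the algorithms.

### 2.1 R-ERM and its Stability

Let $W\subset\mathbb R^d$ be compact and convex, with nonempty interior. Write $|\cdot|$ for the Euclidean norm and $D$ for the diameter of $W$. The Gaussian width of $W$ is
$$\omega=\mathbb E\max_{w\in W}\langle Z,w\rangle,\qquad Z\sim\mathcal N(0,I_d).$$
Considering two points at distance $D$ gives $D\le\sqrt{2\pi}\,\omega$. The unit Euclidean ball has $\omega\le\sqrt d$, and the unit $L_1$ ball has $\omega\le\sqrt{2\ln 2d}$.

The loss $l(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and integrable in $z$. The regularizer $N$ is any known continuous convex function on $W$, possibly zero. For a set $S$ of i.i.d. instances, put
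$$R(w)=\mathbb E_z l(w,z),\qquad R_S(w)=\frac1{|S|}\sum_{z\in S}l(w,z),$$
and let $R^r=R+N$ and $R^r_S=R_S+N$.

One *evaluation* returns the value and a subgradient of one loss at one point. These define an affine minorant of the loss, which we call a *cut*. Training time is measured in evaluations.

For a continuous convex function $M$ on $W$, define the *perturbed minimizer*
$$w(M,Z)=\arg\min_{w\in W}\{M(w)+L\langle Z,w\rangle\}.$$
It is unique for almost every $Z$, because the minimum value is concave in $Z$ and hence almost everywhere differentiable.

Uniform stability (Bousquet and Elisseeff 2002) bounds the change in a loss additively. We need a multiplicative notion, which is a one-sided form of approximate differential privacy.

**Definition 2.1 (Multiplicative Stability).** The change from $M$ to $M'$ is *$\eta$-stable* if every continuous $\varphi:W\to[0,1]$ satisfies
$$\mathbb E\,\varphi(w(M,Z))\le e\cdot\mathbb E\,\varphi(w(M',Z))+\eta .$$

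### 2.2 Optimization Algorithms

Our first algorithm minimizes $F=\frac1n\sum_{i=1}^nf_i+h$ over $W$. Each $f_i$ is convex and $L$-Lipschitz, and $h$ is known, continuous and convex.

**Perturbed Incremental Bundle method (PIB).** Given $T$, let $K$ be the largest multiple of $n$ with $K\le T/(90\ln^2T)$, and let $p=1/(90K\ln T)$. List each function $K/n$ times, as $f_1,\dots,f_K$. Initialize a model $m_s$ of each $f_s$ with one cut at a fixed point of $W$. This takes $n$ evaluations. For $t=0,\dots,T-1$:

1. Set $M_t=\sum_{s=1}^Km_s+Kh$ and $x_t=\mathbb E_Z\,w(M_t,Z)$.
2. Draw $s$ uniformly from $\{1,\dots,K\}$, and obtain a cut $a$ of $f_s$ at $x_t$.
3. Replace $m_s$ by $\max\{m_s,a\}$.

The output $\hat x$ is the average of the $x_t$ with weights proportional to $(1-p)^{-t}$.

**Localization.** Take disjoint batches $S_1,\dots,S_k$ of $b$ instances each, a point $w_0\in W$, and $\lambda_j=2^{j-1}\lambda_1$. For $j=1,\dots,k$, use an optimization algorithm to compute
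$$w_j\approx\arg\min_{w\in W}\ R^r_{S_j}(w)+\lambda_j|w-w_{j-1}|^2. \tag{1}$$
The output is $w_k$.

| Algorithm | Calls to reach convergence error $\epsilon$ | Oracle |
|---|---|---|
| SGD (Nemirovski and Yudin 1983) | $L^2D^2/\epsilon^2$ | subgradient |
| Cutting planes (Nemirovski and Yudin 1983) | $nd$ | subgradient |
| Smoothing and accelerated SVRG (Woodworth and Srebro 2016) | $n+\sqrt n\,LD/\epsilon$ | proximal |
| PIB | $n+L\omega/\epsilon$ | subgradient |

*Table 1: Complexity for nonsmooth finite sums, omitting logarithms.*

## 3 Generalization Analysis

We first decompose the generalization error and then bound its parts. Full proofs are in the appendices.

### 3.1 Generalization Error and its Decomposition

The generalization error of the output is
$$\mathcal E=R^r(w_k)-\min_WR^r.$$
If $N\ge0$, the excess over the best possible risk $R^*$ is at most $\mathcal E$ plus the approximation error $\min_WR^r-R^*$.

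We measure the estimation error by
$$\nu_b=\sup_{u,\xi}\ \mathbb E\max_{w\in W}\Big\langle \mathbb E\xi(z)-\frac1b\sum_{i=1}^b\xi(z_i),\ w-u\Big\rangle .$$
The supremum is over $u\in W$ and measurable selections $\xi(z)\in\partial l(u,z)$. It lies outside the expectation, so $\nu_b$ involves only linear functions of $w$.

The *convergence error* $\rho_j$ is the amount by which $w_j$ misses the minimum in (1).

**Lemma 3.1.** *Localization with any optimization algorithm satisfies*
$$\mathbb E\mathcal E\le\lambda_1D^2+\frac{L^2}{\lambda_k}+2k\nu_b+2\sum_{j=1}^k\mathbb E\rho_j .$$

No condition number multiplies the convergence errors, so it remains only to make them small quickly.

### 3.2 Convergence Bounds for Nonsmooth Case

**Theorem 3.2.** *Let $T\ge2$ satisfy $T\ge90n\ln^2T$. Then PIB makes $n+T$ evaluations, and*
$$\mathbb EF(\hat x)-\min_WF\le\frac{200\,L\omega\ln^2T}{T}.$$

The number of instances determines when the bound starts to hold, but does not appear in the bound itself. The proof needs the following lemma.

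**Lemma 3.3.** *Let $Q$ be continuous and convex on $W$. Let $m$ and $m'$ be finite maxima of affine functions, whose slopes all belong to a set of $q$ vectors of norm at most $L$. Let $\ell\ge2$ and $\theta=1/(11\ell)$. Then the change from $Q+m$ to $Q+(1-\theta)m+\theta m'$ is $(2q+1)e^{-\ell}$-stable.*

Analyses of objective perturbation usually assume that one loss has small curvature compared with the regularizer. Here $m$ has kinks, and $Q$ may be flat. We show instead that, at a typical perturbed minimizer, $m$ supplies only $\mathcal O(\ell)$ dimensions' worth of curvature.

*Proof Sketch of Theorem 3.2.*

*Step 1.* Track the expected perturbed minimum $\Psi_t$ of $M_t$. It increases with $t$ and never exceeds $K\min F$.

*Step 2.* A new cut raises the model by a nonnegative function. Multiplicative stability therefore shows that $\Psi_t$ gains a $1/\mathcal O(\ln T)$ fraction of the mean of that function. The gain is linear in the current gap, with no variance term.

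*Step 3.* Averaging over the sampled instance shows that the gap contracts geometrically until it reaches about $L\omega/K$.

Up to logarithms, neither the rate nor the starting point can be improved.

**Proposition 3.4.** *There are constants $c,C>0$ such that the following hold for every randomized algorithm making $T$ evaluations.*

*(a) Its worst-case expected convergence error is at least $cL\omega/T$ on a Euclidean ball of dimension $\Theta(T)$. It is at least $cL/T$ on the unit $L_1$ ball with $d\ge CT$.*

*(b) If $n\ge C$ and $T\le n/2$, this error is at least $cL\omega/\sqrt n$ on $W=[-1,1]$.*

### 3.3 Expected Generalization Bounds

**Theorem 3.5.** *Let $T\ge2$, $k=1+\lceil2\log_2T\rceil$ and $\lambda_1=L/(DT)$. Let $b\ge1$ satisfy $kb\le n$ and $90b\ln^2T\le T$. Localization with $T$ steps of PIB per stage makes $k(b+T)$ evaluations, and*
$$\mathbb E\mathcal E\le2k\nu_b+\frac{401\,kL\omega\ln^2T}{T}.$$

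Taking the largest permitted $b$ gives the following special case.

**Corollary 3.6.** *Suppose that the subgradients at each fixed point have variance at most $\sigma^2$, and that $n,T$ permit $b\ge1$. Then*
$$\mathbb E\mathcal E=\tilde{\mathcal O}\Big(\frac{\sigma D}{\sqrt{\min\{n,T\}}}+\frac{L\omega}{T}\Big).$$

SGD guarantees $LD/\sqrt T$ in this setting. In our bound the Lipschitz constant appears only in a $1/T$ term, as the smoothness constant does for smooth losses.

### 3.4 High-Probability Generalization Bounds

Let $B\le2LD$ bound $|\langle g-g',w-w'\rangle|$ for all $w,w'\in W$ and all subgradients $g,g'$ of two losses at a common point of $W$.

**Theorem 3.7.** *In the setting of Theorem 3.5, run PIB $\lceil\log_2(2k/\delta)\rceil$ times in each stage and keep the output with the smallest objective. With probability at least $1-\delta$,*
$$\mathcal E\le2k\Big(\nu_b+B\sqrt{\frac{\ln(2k/\delta)}{2b}}\Big)+\frac{801\,kL\omega\ln^2T}{T}.$$

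## 4 Sufficient Training and Optimal Generalization Error

We now allow the loss to be Lipschitz in an arbitrary norm. A *geometry* is a pair $(W,G)$, where $G\subset\mathbb R^d$ is a symmetric convex body containing all subgradients of the loss. Take $N=0$.

Let $\mathcal E^*(n,T)$ be the minimax expected generalization error of learners that know $(W,G)$, have $n$ instances and make $T$ evaluations. The worst case is over convex losses and distributions. The Rademacher complexity of the linear losses is
$$\mathfrak R_n=\max_{g_1,\dots,g_n\in G}\mathbb E\max_{w\in W}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,w\rangle ,$$
where the $\sigma_i$ are independent uniform signs.

**Theorem 4.1.** *There is a universal constant $C$ such that the following hold in every geometry.*

*(a) Every learner with $n$ instances has worst-case expected error at least $\mathfrak R_n/6$, regardless of its training time.*

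*(b) In suitable coordinates, localization with PIB makes at most $C(n+d)\ln^3(n+d)$ evaluations and achieves*
$$\mathbb E\mathcal E\le C\ln^{3/2}(n+d)\,\mathfrak R_n .$$

Part (a) follows an argument of Sridharan (2012), who asked whether $\mathfrak R_n$ also controls convex Lipschitz losses from above. Part (b) gives such a bound, up to a logarithm, with near-linear training time.

| Algorithm | Instances | Evaluations |
|---|---|---|
| ERM by cutting planes | $n+d/\epsilon$ | $(n+d/\epsilon)\,d$ |
| Mirror descent | $n_{\rm on}(\epsilon)$ | $n_{\rm on}(\epsilon)$ |
| Localization with PIB | $n$ | $n+d$ |

*Table 2: Sufficient resources for error $\epsilon=\mathfrak R_n$, omitting logarithms. The first row assumes that $W$ and $G$ are dual unit balls (Carmon, Livni and Yehudayoff 2023). In the second, $n_{\rm on}(\epsilon)$ is the number of rounds needed for average online regret $\epsilon$.*

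Appendix 6.5 gives a geometry with $n_{\rm on}(\mathfrak R_n)=\Omega(d^{1/3}n)$. So no worst-case regret bound implies Theorem 4.1.

For smaller budgets, the costs of limited data and limited computation still add.

**Corollary 4.2.** *In every geometry and for all $n,T$, there is $k=\mathcal O(\ln(n+d))$ such that*
$$\max\{\mathfrak R_n/6,\ \mathcal E^*(\infty,T)\}\le\mathcal E^*(n,T)\le Ck^{3/2}\mathfrak R_n+4k\,\mathcal E^*(\infty,\lfloor T/k\rfloor).$$

## 5 Conclusion

We have shown that reusing data gives a $\tilde{\mathcal O}(L\omega/T)$ convergence rate for nonsmooth convex losses. As a result, the sufficient training time is $\tilde{\mathcal O}(n+d)$ evaluations in every geometry.

These are bounds on evaluations. Between evaluations, PIB can be implemented by solving polynomially many convex programs over its stored cuts (Appendix 6.2), which costs far more than an SVRG step. It remains open whether these steps can be made cheap, and whether the logarithms can be removed.

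## 6 Appendices

### 6.1 Proof of Lemma 3.3

Dividing all functions by $L$, assume $L=1$. Call the slopes $g_1,\dots,g_q$.

**Step 1: Smoothing.** For $\tau>0$, let $Q_\tau$ be the convex conjugate of
$$y\mapsto\tau\ln\Big(\frac1{\operatorname{vol}W}\int_We^{(\langle y,v\rangle-Q(v))/\tau}dv\Big).$$
This is a rescaled log-partition function of a minimal exponential family. Its Hessian is positive definite, and its gradient is a diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}W$ (Wainwright and Jordan 2008, Chapter 3). Hence $Q_\tau$ is smooth on $\operatorname{int}W$, with positive definite Hessian. It tends to infinity at the boundary, which has measure zero.

Bounding the integrand by its maximum gives $Q_\tau\ge Q$. For a ball $U\subset W$ centered at $w$, Jensen's inequality gives
$$Q_\tau(w)\le\max_UQ+\tau\ln(\operatorname{vol}W/\operatorname{vol}U).$$
Thus $Q_\tau\to Q$ on $\operatorname{int}W$ as $\tau\to0$.

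In $m$ and $m'$, replace $\max_ja_j$ by $\tau\ln\sum_je^{a_j/\tau}$. The resulting functions are smooth and convex, and converge uniformly from above. Their gradients lie in the convex hull of the $g_j$.

For each $Z$, the smoothed minimum values converge to the original ones. Since the smoothed objectives dominate the originals, the minimizers also converge whenever the original minimizer is unique. By dominated convergence, it suffices to prove the inequality of Definition 2.1 for the smoothed functions. We now drop $\tau$ from the notation.

**Step 2: Densities.** Let $\Phi$ be $Q$ plus a smooth convex function on $\mathbb R^d$. The perturbed minimizer is the unique interior solution of $\nabla\Phi(w)=-Z$. It therefore has density
$$\pi_\Phi(w)=(2\pi)^{-d/2}e^{-|\nabla\Phi(w)|^2/2}\det\nabla^2\Phi(w).$$
Take $\Phi=Q+m$ and $\Phi'=\Phi+\theta(m'-m)$. Draw $w\sim\pi_\Phi$, so that $Z=-\nabla\Phi(w)$ is standard Gaussian. Set
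$$H=\nabla^2\Phi(w),\qquad\Lambda=H^{-1/2}\,\nabla^2m(w)\,H^{-1/2}.$$
Convexity of $Q$ and $m$ gives $0\preceq\Lambda\preceq I$.

Let $A$ be the set of $w$ for which
$$\max_j|\langle Z,g_j\rangle|\le\ell\qquad\text{and}\qquad\pi_{\Phi+m}(w)\le e^\ell\pi_\Phi(w).$$
The first condition fails with probability at most $2qe^{-\ell^2/2}\le2qe^{-\ell}$. The ratio $\pi_{\Phi+m}/\pi_\Phi$ has mean one, so the second fails with probability at most $e^{-\ell}$.

**Step 3: The curvature of $m$ is small on $A$.** Since $\ln(1+x)\ge x\ln2$ on $[0,1]$, on $A$ we have
$$\ell\ge\ln\frac{\pi_{\Phi+m}}{\pi_\Phi}=\langle Z,\nabla m\rangle-\frac{|\nabla m|^2}2+\ln\det(I+\Lambda)\ge-\ell-\frac12+(\ln2)\operatorname{tr}\Lambda .$$
As $\ell\ge2$, it follows that $\operatorname{tr}\Lambda\le4\ell$.

**Step 4: Comparison.** Convexity of $m'$ gives $\nabla^2\Phi'\succeq H-\theta\nabla^2m$. Also, $\ln(1-x)\ge-2x$ on $[0,1/2]$. Writing $v=\theta(\nabla m'-\nabla m)$, on $A$ we obtain
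$$\ln\frac{\pi_{\Phi'}}{\pi_\Phi}\ge\langle Z,v\rangle-\frac{|v|^2}2+\ln\det(I-\theta\Lambda)\ge-2\theta\ell-2\theta^2-8\theta\ell\ge-1 .$$
Thus $\pi_\Phi\le e\,\pi_{\Phi'}$ on $A$. Integrating $\varphi$ separately over $A$ and its complement proves the lemma. $\Box$

### 6.2 Proofs of Theorem 3.2 and Proposition 3.4

**Proof of Theorem 3.2.** Put $F^*=\min_WF$ and
$$\Psi_t=\mathbb E_Z\min_{w\in W}\{M_t(w)+L\langle Z,w\rangle\},\qquad\Delta_t=F^*-\Psi_t/K .$$
At all times, $f_s-2LD\le m_s\le f_s$ on $W$. Consequently,
$$\Delta_t\ge0,\qquad\Delta_0\le2LD+L\omega/K. \tag{2}$$
Fix the history before step $t$, and write $w_Z=w(M_t,Z)$. The definition of $\omega$ gives
$$\mathbb E_ZM_t(w_Z)\le\Psi_t+L\omega. \tag{3}$$

**Step 1: The gain from one cut.** Suppose that index $s$ is drawn and yields the cut $a$. Let $\psi=\max\{a-m_s,0\}$. Then $M_{t+1}=M_t+\psi$, and $0\le\psi\le2LD$ on $W$. The function $\psi$ does not depend on $Z$.

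Apply Lemma 3.3 with
$$Q=M_t-m_s,\quad m=m_s,\quad m'=\max\{m_s,a\},\quad q\le T+1,\quad\ell=3\ln T .$$
The assumption on $T$ forces $T>7000$, so $(2q+1)e^{-\ell}\le1/T$. The change from $M_t$ to $M_t+\theta\psi$ is therefore $(1/T)$-stable.

Let $w'_Z=w(M_t+\theta\psi,Z)$. Since $M_{t+1}\ge M_t+\theta\psi$,
$$\Psi_{t+1}-\Psi_t\ge\theta\,\mathbb E_Z\psi(w'_Z)\ge\frac1{90\ln T}\Big(\mathbb E_Z\psi(w_Z)-\frac{2LD}T\Big). \tag{4}$$
The second inequality uses $\theta\ge e/(90\ln T)$ and Definition 2.1 with $\varphi=\psi/(2LD)$.

**Step 2: Averaging over the index.** The cut is affine and $x_t=\mathbb E_Zw_Z$, so
$$\mathbb E_Z\psi(w_Z)\ge a(x_t)-\mathbb E_Zm_s(w_Z)=f_s(x_t)-\mathbb E_Zm_s(w_Z).$$
Average over $s$, and use $h(x_t)\le\mathbb E_Zh(w_Z)$ and then (3):
$$\mathbb E_s\mathbb E_Z\psi(w_Z)\ge F(x_t)-\frac{\mathbb E_ZM_t(w_Z)}K\ge F(x_t)-F^*+\Delta_t-\frac{L\omega}K .$$
Set $\beta=L\omega/K+2LD/T$. Substituting in (4) and taking total expectations yields
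$$\mathbb E\Delta_{t+1}\le(1-p)\,\mathbb E\Delta_t-p\,\mathbb E[F(x_t)-F^*]+p\beta .$$

**Step 3: Summation.** Unroll this inequality and use $\Delta_T\ge0$:
$$\sum_{t<T}p(1-p)^{T-1-t}\,\mathbb E[F(x_t)-F^*]\le(1-p)^T\Delta_0+\beta\big(1-(1-p)^T\big).$$
The weights on the left sum to $1-(1-p)^T$. Our choice of $K$ gives $pT\ge\ln T$, so $(1-p)^T\le1/T$. By convexity,
$$\mathbb EF(\hat x)-F^*\le\beta+\frac{\Delta_0}{T-1}.$$
Finally, use (2), $K\ge T/(180\ln^2T)$, $D\le\sqrt{2\pi}\,\omega$ and $T>7000$. The right side is at most $181L\omega\ln^2T/T$. $\Box$

*Remark.* The expectation defining $x_t$ can be replaced by an average $\tilde x_t$ of $T^2$ independent copies of $w_Z$. The cut at $\tilde x_t$ satisfies $a(x_t)\ge f_s(\tilde x_t)-L|\tilde x_t-x_t|$. Moreover, $\mathbb E|\tilde x_t-x_t|\le D/T$ and $\mathbb Eh(\tilde x_t)\le\mathbb E_Zh(w_Z)$. Thus $\beta$ increases by $LD/T$, which the constant 200 absorbs.

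**Proof of Proposition 3.4.** (a) Garg et al. (2021) prove the following. A bounded-error randomized algorithm needs $\Omega((Lr/\epsilon)^2)$ evaluations to minimize an $L$-Lipschitz convex function to accuracy $\epsilon$ on a Euclidean ball of radius $r$, already in dimension $\mathcal O((Lr/\epsilon)^2)$.

Take all $f_i$ equal to their hard function. This gives error $\Omega(Lr/\sqrt T)$ in dimension $\Theta(T)$, where $\omega=\mathcal O(r\sqrt T)$.

For $d\ge CT$, the unit $L_1$ ball contains such a ball $U$ in a coordinate subspace, with $r=\Omega(1/\sqrt T)$. Add $L\operatorname{dist}(\cdot,U)$ to the hard function. This at most doubles the Lipschitz constant and reduces minimization over $U$ to minimization over $W$.

(b) Take $f_i(w)=\sigma_iLw$ with independent uniform signs. The algorithm sees at most $\lfloor n/2\rfloor$ of them. Its expected error is therefore at least
$$\frac Ln\Big(\mathbb E\Big|\sum_{i\le n}\sigma_i\Big|-\mathbb E\Big|\sum_{i\le n/2}\sigma_i\Big|\Big).$$
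This is $\Omega(L/\sqrt n)$ for large $n$, since $\mathbb E|\sum_{i\le n}\sigma_i|\sim\sqrt{2n/\pi}$. $\Box$

### 6.3 Proofs of Lemma 3.1, Theorem 3.5 and Theorem 3.7

**Proof of Lemma 3.1.** Condition on the stages before $j$. Let $h_j=N+\lambda_j|\cdot-w_{j-1}|^2$, extended by $+\infty$ outside $W$. Let $u_j$ minimize $R+h_j$, with minimum value $V_j$. Neither depends on $S_j$.

Every subgradient of the finite convex expectation $R$ is the mean of a measurable selection of subgradients of the losses (Bertsekas 1973). Optimality therefore provides $\xi(z)\in\partial l(u_j,z)$ with $-\mathbb E\xi\in\partial h_j(u_j)$. Let $\bar\xi$ be its average over $S_j$. Then
$$R_{S_j}(w_j)\ge R_{S_j}(u_j)+\langle\bar\xi,w_j-u_j\rangle,$$
$$h_j(w_j)\ge h_j(u_j)-\langle\mathbb E\xi,w_j-u_j\rangle+\lambda_j|w_j-u_j|^2 .$$
Adding these inequalities gives
$$\lambda_j|w_j-u_j|^2\le\rho_j+X_j,\qquad X_j:=\max_{w\in W}\langle\mathbb E\xi-\bar\xi,\,w-u_j\rangle. \tag{5}$$
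Here $X_j\ge0$, and its conditional mean is at most $\nu_b$.

We have $V_1\le\min_WR^r+\lambda_1D^2$. Using $u_j$ as a candidate in stage $j+1$ gives
$$V_{j+1}\le R^r(u_j)+2\lambda_j|u_j-w_j|^2\le V_j+2(\rho_j+X_j).$$
In the last stage, $R-R_{S_k}$ is $2L$-Lipschitz. Hence
$$R^r(w_k)\le V_k+\rho_k+2L|w_k-u_k|\le V_k+\rho_k+\lambda_k|w_k-u_k|^2+L^2/\lambda_k .$$
Combining these bounds with (5), we get
$$\mathcal E\le\lambda_1D^2+L^2/\lambda_k+2\sum_{j=1}^k(\rho_j+X_j). \tag{6}$$
Taking expectations completes the proof. $\Box$

**Proof of Theorem 3.5.** The parameters give $\lambda_1D^2=LD/T$ and $L^2/\lambda_k\le LD/T$. Apply Theorem 3.2 with $h=h_j$ to bound each $\mathbb E\rho_j$, and substitute in Lemma 3.1. Corollary 3.6 follows because $\nu_b\le\sigma D/\sqrt b$, by the Cauchy–Schwarz inequality. $\Box$

**Proof of Theorem 3.7.** By Markov's inequality, each run has convergence error at most $400L\omega\ln^2T/T$ with probability at least $1/2$. The best run in a stage therefore exceeds this bound with probability at most $\delta/(2k)$.

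Replacing one instance of $S_j$ changes $X_j$ by at most $B/b$. Conditionally on earlier stages, McDiarmid's inequality gives
$$X_j\le\nu_b+B\sqrt{\ln(2k/\delta)/(2b)},$$
except with probability $\delta/(2k)$. Take a union bound and use (6). $\Box$

### 6.4 Proofs of Theorem 4.1 and Corollary 4.2

We use three elementary facts:
$$\nu_b\le2\mathfrak R_b,\qquad\mathfrak R_{b+1}\le\mathfrak R_b,\qquad\mathfrak R_b\le\sqrt{2j}\;\mathfrak R_{jb}. \tag{7}$$
The first is symmetrization. The second holds because an average is the mean of its leave-one-out averages. For the third, repeat each $g_i$ exactly $j$ times, and apply Jensen's inequality to the magnitudes of the resulting sums of signs. Each magnitude has mean at least $\sqrt{j/2}$, by Khintchine's inequality.

**Proof of Theorem 4.1(a).** Let $g_1,\dots,g_n$ attain $\mathfrak R_n$. Draw independent signs $\sigma_{ir}$ for $i\le n$ and $r\le3$. Let $z$ be uniform over the $3n$ pairs $(i,r)$, with loss $\sigma_{ir}\langle g_i,w\rangle$.

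A sum of three signs has mean magnitude $3/2$. By Jensen's inequality, the expected minimum risk is at most $-\mathfrak R_n/2$.

The learner sees at most $n$ signs, and the unseen ones contribute zero in expectation. Its expected risk is thus at least $-\mathfrak R_n/3$. The difference is $\mathfrak R_n/6$. $\Box$

**Proof of Theorem 4.1(b).** We choose coordinates using a volumetric spanner (Hazan and Karnin 2016), following the exchange argument of Bhaskara, Mahabadi and Vakilian (2023).

Let $s=n+2d$. Choose $g_1,\dots,g_s\in G$ to maximize the determinant of $A=\sum_ig_ig_i^\top$. The numbers $\tau_i=g_i^\top A^{-1}g_i$ sum to $d$, so some $\tau_i\le1/2$. Replacing this $g_i$ by any $g\in G$ multiplies the determinant by
$$(1-\tau_i)(1+g^\top A^{-1}g)+(g_i^\top A^{-1}g)^2 .$$
By maximality this factor is at most one. Hence $g^\top A^{-1}g\le1$ for all $g\in G$.

In the coordinates $A^{1/2}w$ we may therefore take $L=1$. With independent standard Gaussians $\gamma_i$, the width in these coordinates is
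$$\omega=\mathbb E\max_{w\in W}\sum_{i=1}^s\gamma_i\langle g_i,w\rangle\le\mathbb E\max_i|\gamma_i|\cdot s\,\mathfrak R_s\le s\sqrt{2\ln2s}\;\mathfrak R_n. \tag{8}$$
For the first inequality, condition on the magnitudes $|\gamma_i|$ and note that $|\gamma_i|g_i/\max_j|\gamma_j|\in G$.

Take $T=\lceil C_0s\ln^2s\rceil$, with $C_0$ large enough that $T\ge90s\ln^2T$. Let $k=\mathcal O(\ln s)$ be as in Theorem 3.5.

If $n<k$, output any point of $W$. Its error is at most $2\mathfrak R_1\le2\sqrt{2k}\,\mathfrak R_n$.

Otherwise, set $b=\lfloor n/k\rfloor$. Since $2kb\ge n$, (7) gives $\nu_b\le4\sqrt k\,\mathfrak R_n$. Theorem 3.5 and (8) now yield
$$\mathbb E\mathcal E\le8k^{3/2}\mathfrak R_n+\mathcal O(k\sqrt{\ln s})\,\mathfrak R_n .$$
The number of evaluations is $k(b+T)=\mathcal O(s\ln^3s)$. $\Box$

**Proof of Corollary 4.2.** The lower bound follows from Theorem 4.1(a) and the definition of $\mathcal E^*$.

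For the upper bound, keep the coordinates above. Take $\lambda_1=\mathfrak R_n/D^2$, and let $k$ be the least positive integer with $\lambda_k\ge1/\mathfrak R_n$. By (8) and $D\le\sqrt{2\pi}\,\omega$, we have $k=\mathcal O(\ln s)$. The case $n<k$ is handled as before, so let $b=\lfloor n/k\rfloor\ge1$.

Write $\|v\|_G=\max_{g\in G}\langle g,v\rangle$. In stage $j$, define
$$\tilde h_j(w)=\min_{u\in W}\{h_j(u)+\|w-u\|_G\}.$$
The loss $(l+\tilde h_j)/2$ is convex, with subgradients in $G$. Run on it a learner that comes arbitrarily close to $\mathcal E^*(\infty,\lfloor T/k\rfloor)$, drawing its instances uniformly with replacement from $S_j$.

Given its output $w$, let $w_j$ be the minimizer in the definition of $\tilde h_j(w)$. Then
$$R_{S_j}(w_j)+h_j(w_j)\le R_{S_j}(w)+\tilde h_j(w).$$
Since $\tilde h_j\le h_j$ on $W$, we obtain $\mathbb E\rho_j\le2\mathcal E^*(\infty,\lfloor T/k\rfloor)$, up to an arbitrarily small term. Lemma 3.1 and (7) complete the proof. $\Box$

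### 6.5 A Geometry with a Slower Online Rate

Take a complete binary tree of depth $H$. Assign to its nodes unit vectors $v_a$ in dimension $\Theta(H^2)$, with $|\langle v_a,v_{a'}\rangle|\le1/(4\sqrt H)$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability.

Use one block of coordinates per level, so that $d=\Theta(H^3)$. Let $g_a$ equal $v_a$ in the block of its level and zero elsewhere. For each leaf $x$, let $w_x$ be the sum of the $g_a$ along its path. Take $W=\operatorname{conv}\{w_x\}$ and $G=\operatorname{conv}\{\pm g_a\}$, enlarged by negligible balls to give them interior points.

The value $\langle g_a,w_x\rangle$ is the indicator that $a$ lies on the path to $x$, plus an error of at most $1/(4\sqrt H)$. The indicators form a class of VC dimension one. The errors form a class of $2^H$ functions, to which Massart's finite class bound applies. Both have Rademacher complexity $\mathcal O(1/\sqrt n)$, so $\mathfrak R_n=\mathcal O(1/\sqrt n)$.

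An online adversary with $T\ge H$ rounds can descend the tree, spending $\lfloor T/H\rfloor$ rounds at each level. At a node with children $a,a'$, it plays $(g_a-g_{a'})/2$ with independent random signs. It then moves to the child favored by their sum.

Every learner has expected loss zero, while the final leaf has expected loss $-\Omega(\sqrt{HT})$. For $T<H$, one round per level gives constant average regret. Hence, for large $n$, average regret $\mathfrak R_n$ requires $T=\Omega(Hn)=\Omega(d^{1/3}n)$.
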